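\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Dimension-free asymptotics of testing normality\\ with Gram matrices of eight observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a test of normality can be omnibus uniformly in the dimension.
Departure from normality is measured by a Wasserstein distance $\rho_k$ between the Gram matrix of $k$ centered observations and its Gaussian counterparts, on the scale at which the entries fluctuate.
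Assuming only bounds on two normalized fourth moments, we prove that eight observations control all others: if $\rho_8$ is small, then so is $\rho_k$ for each fixed $k$, with a bound that involves neither the dimension nor the covariance operator.
This gives a test in any separable Hilbert space, with unknown mean and covariance, that keeps its level in finite samples.
Under the same moment bounds, it detects every alternative with $\rho_k\ge Cn^{-c/k}$ for some $k$, where $n$ is the sample size.
A lower bound of the same form, with other constants, holds for all tests.
Consequently, dimension-free consistency in $\rho_k$ is possible if and only if $k=o(\log n)$.
We also give alternatives that this test detects uniformly in the dimension $d$, but the Gaussian kernel test with scale parameter $1/d$ does not.
\end{abstract}

\section{Introduction}
Let $Y_1,\dots,Y_n$ be independent observations from a distribution $P$ with unknown mean $m_0$ and covariance $\Sigma_0$.
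A test of normality decides between $H_0:P=N(m_0,\Sigma_0)$ and its negation.
Well-known procedures in a fixed dimension include the Shapiro--Wilk test \cite{SW}, Mardia's tests \cite{Mardia} and the tests based on characteristic functions \cite{EP,BH}, whose limiting spectrum was recently determined in \cite{Ebner}.
The last of these are omnibus, that is, consistent against every fixed alternative.

Tests in a Hilbert space were proposed by Kellner and Celisse \cite{KC}, who used the maximum mean discrepancy (MMD), and by Henze and Jim\'enez-Gamero \cite{HJ}.
Makigusa and Naito \cite{MN} derived the nonnull asymptotics of the MMD test and deduced its consistency.
Their main interest was in high-dimension low-sample size data, and their examples reach dimension $d=12533$ with $n=16$.

However, consistency against a fixed alternative says little about such data, because the required sample size may grow with $d$.
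Indeed, some of the powers simulated in \cite{MN} for $d=300$ are below the level.
Among tests designed for growing dimension, that of Chen and Xia \cite{CX} has a level guarantee for $d=o(\sqrt n)$.
The radial tests of Bing and Latremouille \cite{BL} allow $d\gg n$ and are consistent against certain mixture, elliptical and leptokurtic alternatives.
It is suggested in \cite{BL} that universal consistency may be unattainable in high dimension; see also \cite{KP}.
For separation in the Wasserstein distance on the sample space, goodness-of-fit testing can indeed require exponentially many observations in $d$ \cite{DLW}.
To our knowledge, no test of normality has been shown to be omnibus uniformly in the dimension.

The aim of this paper is to give such a test and to determine how far the guarantee can extend.
Many procedures for high-dimensional data see the observations only through inner products or distances.
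Examples are mean tests \cite{BS,CQ}, tests on covariance spectra, and methods with radial kernels.
When such a procedure is applied to $k$ observations, the only role of normality is to fix the law of their Gram matrix.
We therefore measure non-normality by the distance $\rho_k(P)$ from this law to its Gaussian counterparts.
Under bounds on two normalized fourth moments, and with no other assumption on $P$, we prove the following.
\begin{itemize}
\item Suppose that $\ip{\sum_{i\le8}a_i(Y_i-m_0)}{\sum_{i\le8}b_i(Y_i-m_0)}$ has nearly the same law for all orthonormal $a,b\in\R^8$. Then $\rho_k(P)$ is small for each fixed $k$, uniformly in the dimension (Theorem \ref{T1}).
\item One test, valid in finite samples, detects $\rho_k(P)\ge Cn^{-c/k}$ for all $k$ at once (Theorem \ref{T2}).
\item No test can improve the order $1/k$ of this exponent (Theorem \ref{T3}).
\end{itemize}

Several ideas are borrowed.
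Comparing $X_1$ with $(X_1+X_2)/\sqrt2$ is P\'olya's characterization of the normal law \cite{Polya}, used for univariate testing in \cite{MuN}.
Describing a distribution by its finite distance matrices is due to Gromov \cite{Gromov}.
Infinite rotation invariant arrays are classified in \cite{Aldous,Kallenberg,OV}, whereas we assume only approximate invariance of one $8\times8$ corner.
That a bounded configuration can force all larger ones is the theme of quasi-random graphs \cite{CGW}, and our use of the Cauchy--Schwarz inequality comes from there.
We also use Lindeberg's replacement method for multilinear forms \cite{Rotar}.
Gaussian behavior of Gram matrices was previously studied under structural assumptions such as independent coordinates \cite{BG}.

Section \ref{s2} defines the test.
Section \ref{s3} states the three theorems.
Section \ref{s4} treats computation, the alternatives that $\rho_k$ does not see, and a comparison with the MMD test.
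Section \ref{s5} concludes, and Section \ref{s6} contains all proofs.

\section{Setting and the test}\label{s2}
Let $\Hs$ be a real separable Hilbert space, of finite or infinite dimension.
Assume $\Sigma_0\ne0$, and put $X_i=Y_i-m_0$ and $s=(\tr\Sigma_0^2)^{1/2}$.
Thus $s$ is the standard deviation of $\ip{X_1}{X_2}$.
For $L\ge10$, let $\mathcal A_L$ be the class of all distributions, on all such spaces, that satisfy
\begin{equation}\label{class}
\E\ip{X_1}{X_2}^4\le Ls^4,\qquad \E\|X_1\|^4\le L(\tr\Sigma_0)^2 .
\end{equation}
Every $P$ with a finite fourth moment and $\Sigma_0\neq 0$ belongs to some $\mathcal A_L$.
If all one-dimensional projections of $P$ have kurtosis at most $K$, then Minkowski's inequality gives (\ref{class}) with $L=K^2$.
In particular, (\ref{class}) holds for every Gaussian distribution.

To remove the mean we use Theil's residuals \cite{Theil}.
For $n\ge9$, let
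\[
w=\frac1{n+\sqrt n},\qquad \widetilde m=w\sum_{j<n}Y_j+\frac{Y_n}{\sqrt n},\qquad R_i=Y_i-\widetilde m\quad(i<n).
\]
The weights in $\widetilde m$ have sum $1$ and sum of squares $2w$.
Hence $R_1,\dots,R_{n-1}$ are i.i.d.\ $N(0,\Sigma_0)$ under $H_0$.
Form $N=\lfloor(n-1)/8\rfloor$ disjoint blocks of eight residuals, and let $\Gamma_1,\dots,\Gamma_N$ be their $8\times8$ Gram matrices.

Let $\Pi$ be the set of orthonormal pairs $\pi=(a,b)$ in $\R^8$.
In terms of the standard basis, three of its elements are
\[
\pi_0=\Big(\frac{e_1-e_2}{\sqrt2},\frac{e_3-e_4}{\sqrt2}\Big),\qquad
\pi_1=\Big(\frac{e_1+e_2}{\sqrt2},\frac{e_1-e_2}{\sqrt2}\Big),\qquad
\pi_2=(e_1,e_2).
\]
The test statistic is
\[
T_n=\sup_{\pi\in\Pi}\sup_{x\in\R}|F_\pi(x)-F_{\pi_0}(x)|,\qquad
F_{(a,b)}(x)=\frac1N\sum_{\nu=1}^N\mathbf 1\{a^T\Gamma_\nu b\le x\}.
\]
Let $T_n^*$ be the same statistic computed from the matrices $O_\nu\Gamma_\nu O_\nu^T$, where the $O_\nu$ are independent Haar orthogonal matrices.
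We reject $H_0$ if $T_n$ exceeds the $(1-\alpha)$-quantile of $T_n^*$ given the data.
This is the usual calibration by a group of transformations \cite{Romano,Langsrud}.
We call the procedure the \emph{Gram test}.
It needs no bandwidth and no estimate of $\Sigma_0$.

\section{Asymptotics}\label{s3}
\subsection{Preliminaries}
Let $G_k(P)=(\ip{X_i}{X_j})_{i,j\le k}$, and let $\|\cdot\|_F$ be the Frobenius norm.
For $k\ge2$ and a Gaussian distribution $\gamma$ on $\Hs$, possibly degenerate, define
\[
W_k(P,\gamma)=\inf\E\min\Big\{1,\frac{\|G-G'\|_F}{ks}\Big\},\qquad
\rho_k(P)=\inf_\gamma W_k(P,\gamma).
\]
The first infimum is over couplings $(G,G')$ of $G_k(P)$ and $G_k(\gamma)$, and $s$ is that of $P$.
The cost is the root mean square error of an entry, in units of the standard deviation of an off-diagonal entry.
If $f$ takes values in $[0,1]$ and $|f(G)-f(G')|\le\|G-G'\|_F/(ks)$, then its expectations under $P$ and $\gamma$ differ by at most $W_k(P,\gamma)$.

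The unit $s$ matters.
For $\Sigma_0=I_d$ it equals $\sqrt d$, while the diagonal entries are of order $d$.
Thus $\rho_k$ compares the fluctuations of the Gram matrix and not just its leading term.

The population counterpart of $T_n$ that we use is
\[
\omega(P)=\sup_{\pi\in\Pi}\sup_{\tau\in\R}\frac{|\Phi_\pi(\tau)-\Phi_{\pi_0}(\tau)|}{1+|\tau|},\qquad
\Phi_{(a,b)}(\tau)=\E\exp\big(i\tau\,a^TG_8(P)b/s\big).
\]
It involves only univariate laws, each determined by eight observations.

\subsection{From eight observations to any number}
\begin{Thm}\label{T1}
There is a constant $C$, depending only on $L$, such that the following hold for every $P\in\mathcal A_L$.
\begin{itemize}
\item[(i)] $\omega(P)\le16\rho_8(P)$, and $\omega(P)=0$ if and only if $P$ is Gaussian.
\item[(ii)] There is $\kappa\ge0$ such that, for all $k\ge2$,
\[
\rho_k(P)\le W_k\big(P,N(m_0,\kappa\Sigma_0)\big)\le C\,\omega(P)^{1/(192k)}.
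\]
\item[(iii)] Let $\gamma=N(m_0,\Sigma_0)$. For all $k\ge2$ and all symmetric $k\times k$ matrices $A$ with $\tr A=0$,
\[
\big|\E e^{i\tr(AG_k(P))/s}-\E e^{i\tr(AG_k(\gamma))/s}\big|
\le Ck^{3/2}(1+\|A\|_{\rm op})^3\,\omega(P)^{1/48}.
\]
\end{itemize}
\end{Thm}

\begin{Rem}
For any sequence $P_1,P_2,\dots$ in $\mathcal A_L$, with arbitrary dimensions and covariance operators, (i) and (ii) give
\[
\omega(P_j)\to0\iff\rho_8(P_j)\to0\iff\rho_k(P_j)\to0\ \text{ for every }k.
\]
Part (iii) covers quadratic statistics such as $\sum_{i\ne j}\ip{X_i}{X_j}$ in \cite{CQ}.
For these the loss is only polynomial in $k$.
\end{Rem}

\subsection{Uniform consistency}
\begin{Thm}\label{T2}
Let $\alpha,\beta\in(0,1)$ and $n\ge9$.
Under every Gaussian distribution on every $\Hs$, the Gram test rejects with probability at most $\alpha$.
There is a constant $C$, depending only on $L,\alpha,\beta$, such that it rejects with probability at least $1-\beta$ whenever $P\in\mathcal A_L$ satisfies $\omega(P)\ge Cn^{-1/6}$ or
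\[
\rho_k(P)\ge Cn^{-1/(1152k)}\quad\text{for some }k\ge2 .
\]
\end{Thm}

\begin{Rem}
By Theorem \ref{T1}(i), the Gram test is consistent against every fixed non-Gaussian $P$ with a finite fourth moment.
Its power also tends to $1$ along every sequence $P_n\in\mathcal A_L$ with $\liminf\rho_k(P_n)>0$ for some $k$, however fast the dimension grows.
\end{Rem}

\subsection{Lower bound}
\begin{Thm}\label{T3}
There are an absolute constant $c>0$ and a sequence $\delta_n\to0$ with the following property for all large $n$.
Let $\dim\Hs\ge n^{1/4}$, and take any level $\alpha$ test of $H_0$ based on $n$ observations.
Then its power is at most $\alpha+\delta_n$ against some $P\in\mathcal A_{10}$ on $\Hs$ with
\[
\rho_k(P)\ge c\,n^{-72/k}\quad\text{for all }k\ge2 .
\]
\end{Thm}

The test in Theorem \ref{T3} need not be invariant.
Since $n^{-1/k_n}\to0$ exactly when $k_n=o(\log n)$, Theorems \ref{T2} and \ref{T3} immediately give the following.

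\begin{Cor}\label{C1}
Let $L\ge10$, $\alpha\in(0,1)$ and $k_n\ge2$.
There exist level $\alpha$ tests whose power tends to $1$ uniformly over $\{P\in\mathcal A_L:\rho_{k_n}(P)\ge\delta\}$, for every $\delta>0$, if and only if $k_n=o(\log n)$.
In that case the Gram test has this property.
\end{Cor}

\section{Practical aspects}\label{s4}
\subsection{Practical form of the test statistic}
In $\R^d$, forming $\Gamma_1,\dots,\Gamma_N$ takes $O(nd)$ operations, and the rest of the computation does not involve $d$.
The supremum over $\Pi$ can also be reduced.
Let $v\in\{e_1,(e_1+e_2)/\sqrt2\}$ and $v'\in\{e_3,(e_3+e_4)/\sqrt2\}$, and let $y,y'$ range over the corresponding vectors in coordinates $5,\dots,8$.
The proofs use only $\pi_0,\pi_1,\pi_2$ and the pairs
\[
\Big(\cos\vartheta\,\frac{v+v'}{\sqrt2}+\sin\vartheta\,e_5,\ \frac{v-v'}{\sqrt2}\Big),\qquad
\Big(\pm\frac{y-y'}{\sqrt2},\ \frac{v-v'}{\sqrt2}\Big).
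\]
Theorems \ref{T1} and \ref{T2} therefore remain true if $\Pi$ is replaced, in both $T_n$ and $\omega$, by these four circles and finitely many points.

\subsection{Alternatives with small $\rho_k$}
Call a test \emph{invariant} if it depends only on the distances between the observations.
The next result shows that, when $\rho_k(P)$ is small, no invariant test on $k$ observations can detect $P$ in the presence of diffuse Gaussian noise.

\begin{Prop}\label{P1}
Let $P\in\mathcal A_L$, $k\ge2$ and $0<\eta\le1$.
Put $P^{D}=P\otimes N(0,\eta sD^{-1/2}I_D)$ on $\Hs\oplus\R^D$, so that the noise covariance has Hilbert--Schmidt norm $\eta s$.
Let $\psi_D$ be invariant level $\alpha$ tests of normality on $\Hs\oplus\R^D$ based on $k$ observations.
Then
\[
\limsup_{D\to\infty}\E_{P^{D}}\psi_D\le\alpha+k\rho_k(P)/\eta .
\]
\end{Prop}

The tests $\psi_D$ may be designed with full knowledge of $P$.
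If their power is at least $\alpha+\delta$ for all large $D$, then $\rho_k(P)\ge\delta\eta/k$.
By Theorem \ref{T2}, the Gram test then has power $1-\beta$ against $P$ at a sample size depending only on $k,\delta,\eta,L,\alpha,\beta$.

\subsection{Comparison with the MMD test}
Let $\widehat m$ and $\widehat\Sigma$ be the sample mean and covariance.
For the Gaussian kernel with parameter $\sigma$, the statistic of \cite[Section 4.1]{MN} is
\begin{align*}
n\widehat\Delta^2={}&\frac1n\sum_{i,j}e^{-\sigma\|Y_i-Y_j\|^2}+n|I_d+4\sigma\widehat\Sigma|^{-1/2}\\
&-2|I_d+2\sigma\widehat\Sigma|^{-1/2}\sum_ie^{-\sigma(Y_i-\widehat m)^T(I_d+2\sigma\widehat\Sigma)^{-1}(Y_i-\widehat m)} .
\end{align*}
For even $d$, let $P_d$ be the law of $RU$, where $R^2\sim\chi^2_d$ and $U$ is independent of $R$.
The vector $U$ is uniform on the unit sphere of either the first or the last $d/2$ coordinates, each with probability $1/2$.
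Under $P_d$, the mean, the covariance and the law of the norm are those of $N(0,I_d)$.
Yet two observations are exactly orthogonal with probability $1/2$.

\begin{Prop}\label{P2}
We have $P_d\in\mathcal A_{10}$ and $\inf_d\omega(P_d)>0$.
Hence the power of the Gram test against $P_d$ tends to $1$ as $n\to\infty$, uniformly in $d$.
On the other hand, let $\sigma=1/d$ and let $t_{n,d}$ be the $(1-\alpha)$-quantile of $n\widehat\Delta^2$ under $N(0,I_d)$.
Then
\[
\lim_{n\to\infty}\limsup_{d\to\infty}\Pb_{P_d}(n\widehat\Delta^2>t_{n,d})=\alpha .
\]
\end{Prop}

This choice of $\sigma$ and of the critical point is one of those simulated in \cite{MN}.

\section{Conclusion}\label{s5}
Under the moment bounds (\ref{class}), approximate normality of Gram matrices of every fixed size is decided by blocks of eight observations.
The resulting test is valid in finite samples and is omnibus, uniformly in the dimension, for departures measured by $\rho_k$.
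The guarantee extends to $k=o(\log n)$, and no test extends it further.

The numerical constants in the exponents of Theorems \ref{T2} and \ref{T3} are far apart, and those of Theorem \ref{T2} are too weak to guide the choice of a sample size.
We do not know whether eight is the smallest possible block size.
Finally, $\rho_k$ is basis-free, so the uniform guarantee does not cover departures that are visible only in specified coordinates.

\section{Proof}\label{s6}
Except in the proofs of Theorem \ref{T3} and the propositions, we translate and rescale so that $m_0=0$ and $s=1$.
Then $\tr\Sigma_0\ge1$.
The letter $C$ denotes constants that depend only on $L$, and in Section \ref{pT2} also on $\alpha$ and $\beta$.

\subsection{Lemmas for Theorem \ref{T1}}
Let $X\sim P$, $Z\sim\gamma=N(0,\Sigma_0)$ and $q(h)=\ip h{\Sigma_0h}$.
A \emph{combination} is a random vector $u=\sum_{j=1}^\ell a_j\xi_j$, where $\ell\ge1$, the $a_j$ are real constants, and the $\xi_j$ are independent, each with law $P$ or $\gamma$.
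Its \emph{size} is $(\sum a_j^2)^{1/2}$.
It is \emph{short} if $\ell\le4$ and all $\xi_j$ have law $P$.

Put $S_M=M^{-1/2}(X_1+\dots+X_M)$.
For $t\in\R$ and $h\in\Hs$, define the deterministic functions
\[
\varphi_t^{(M)}(h)=\E\exp\big(it\|S_M\|^2+i\ip h{S_M}\big),\qquad
\varphi_t=\varphi_t^{(1)},\qquad \delta_t=\varphi_t^{(1)}-\varphi_t^{(2)} .
\]
In the lemmas, $P\in\mathcal A_L$ and $\varepsilon$ is any positive number with $\omega(P)\le\varepsilon\le\varepsilon_0$.
Here $\varepsilon_0\le1$ is a sufficiently small constant depending only on $L$.

\begin{lemm}\label{L1}
Let $u,u'$ be independent combinations of sizes $r,r'$. Then
\[
\E\ip u{u'}^2=(rr')^2,\qquad \E\ip u{u'}^4\le9L(rr')^4,\qquad
\E\big|\varphi_0(u)-e^{-q(u)/2}\big|\le Cr^3 .
\]
\end{lemm}

\begin{lemm}\label{L2}
For a short combination $u$ of size $r$,
\[
\E|\delta_t(u)|^2\le8(1+|t|+r)\varepsilon,\qquad
\E\big|\varphi_0(u)-e^{-q(u)/2}\big|\le C(1+r)^3\varepsilon^{1/6}.
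\]
\end{lemm}

The next lemma is the step from eight observations to arbitrarily many.

\begin{lemm}\label{L3}
For any combination $u$ with $\ell$ terms and size $r$,
\[
\E|\delta_t(u)|^2\le C\ell(1+|t|+r)^3\varepsilon^{1/6}.
\]
\end{lemm}

\begin{lemm}\label{L4}
There is $\mu\ge0$ with $|\mu-\tr\Sigma_0|\le C\varepsilon^{1/48}\tr\Sigma_0$ such that the function
\[
\varphi^\circ_t(h)=\E\exp\big(it(\|Z\|^2-\tr\Sigma_0+\mu)+i\ip hZ\big)
\]
satisfies, for every $t$ and every combination $u$ with $\ell$ terms and size $r$,
\[
\E|\varphi_t(u)-\varphi^\circ_t(u)|\le C\ell^{1/2}(1+|t|+r)^3\varepsilon^{1/48}.
\]
\end{lemm}

\subsection{Proof of Theorem \ref{T1}}
\emph{Part (i).}
If $G'$ is the Gram matrix of eight i.i.d.\ centered Gaussian vectors, then the law of $a^TG'b$ is the same for all $(a,b)\in\Pi$.
Also
\[
|e^{i\tau a^TGb}-e^{i\tau a^TG'b}|\le8(1+|\tau|)\min\{1,\|G-G'\|_F/8\}.
\]
Applying this to $\pi$ and to $\pi_0$ gives $\omega\le16\rho_8$.
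In particular $\omega=0$ for Gaussian $P$.

Conversely, let $\omega(P)=0$.
Lemma \ref{L4} with $t=0$, $u=Z$ and $\varepsilon\downarrow0$ gives $\varphi_0=e^{-q/2}$ $\gamma$-almost everywhere.
By continuity this holds on the support of $\gamma$, which is the closure of the range of $\Sigma_0$.
Since $X$ lies in this subspace almost surely, $P=\gamma$.

Parts (ii) and (iii) now hold with $\kappa=1$ if $\omega(P)=0$, and they are trivial if $\omega(P)>\varepsilon_0$.
So we take $\varepsilon=\omega(P)\in(0,\varepsilon_0]$.
Let $Z_1,\dots,Z_k$ be i.i.d.\ with law $\gamma$, independent of the $X_j$.
For $0\le j\le k$, let $H_j$ be the Gram matrix of $Z_1,\dots,Z_j,X_{j+1},\dots,X_k$, with $\mu-\tr\Sigma_0$ added to its first $j$ diagonal entries.
Then
\[
H_0=G_k(P),\qquad H_k=G_k(\gamma)+(\mu-\tr\Sigma_0)I_k .
\]
The matrices $H_{j-1}$ and $H_j$ differ only in row and column $j$.
Denote by $\xi_l$, $l\ne j$, the $k-1$ vectors that they share.
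Given these vectors, the two versions of row $j$ have characteristic functions
\begin{equation}\label{rows}
\varphi_t(u)\quad\text{and}\quad\varphi_t^\circ(u),\qquad u=\sum_{l\ne j}a_l\xi_l ,
\end{equation}
where $t$ is dual to the diagonal entry and $a\in\R^{k-1}$ to the other entries.

\emph{Part (iii).}
In (\ref{rows}) take $t=A_{jj}$ and $a_l=2A_{jl}$, so that $|t|+|a|\le3\|A\|_{\rm op}$.
Apply Lemma \ref{L4} and sum over $j$.
The multiple of $I_k$ in $H_k$ has no effect because $\tr A=0$.

\emph{Part (ii).}
Let $0<\eta\le1$.
Let $\Xi$ be an independent symmetric matrix with i.i.d.\ $N(0,1)$ entries on and above the diagonal.
Given $(\xi_l)_{l\neq j}$, let $p$ and $g$ be the densities on $\R^k$ of row $j$ of $H_{j-1}+\eta\Xi$ and of $H_j+\eta\Xi$.
Their total variation distance is
\begin{equation}\label{tv}
\int(g-p)_+\le\int\min\{g,\|g-p\|_\infty\}\le\|g-p\|_\infty^{1/2}\int\sqrt g .
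\end{equation}
By Fourier inversion, (\ref{rows}) and Lemma \ref{L4},
\begin{align}
\E\|g-p\|_\infty
&\le\frac{C\sqrt k\,\varepsilon^{1/48}}{(2\pi)^k}\int_{\R^k}(1+|t|+|a|)^3e^{-\eta^2(t^2+|a|^2)/2}\,dt\,da\nonumber\\
&\le Ck^2(2\pi)^{-k/2}\eta^{-k-3}\varepsilon^{1/48}\le C\eta^{-k-3}\varepsilon^{1/48}.\label{sup}
\end{align}

We next bound $\int\sqrt g$.
Write a row as $(z_0,z)$, where $z_0$ is the diagonal entry.
Under $g$, the fourth moment of $z_0-\mu$ is bounded by an absolute constant.
Moreover $z\sim N(0,Q+\eta^2I)$, where $Q=(\ip{\xi_l}{\Sigma_0\xi_{l'}})_{l,l'\ne j}$.
Put
\[
\Lambda(z_0,z)=\big(1+(z_0-\mu)^2\big)\exp\big(z^T(I+Q)^{-1}z/8\big).
\]
The Cauchy--Schwarz inequality and $\E e^{\chi^2_{k-1}/4}=2^{(k-1)/2}$ give $\int g\Lambda\le C2^{k/4}$.
Also $\int\Lambda^{-1}=\pi(8\pi)^{(k-1)/2}\det(I+Q)^{1/2}$.
Hence, by the arithmetic--geometric mean inequality,
\begin{equation}\label{root}
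\int\sqrt g\le\Big(\int g\Lambda\int\Lambda^{-1}\Big)^{1/2}\le C^k\Big(1+\frac{\tr Q}{k-1}\Big)^{k/4}.
\end{equation}
The terms of $\tr Q=\sum_{l\ne j}q(\xi_l)$ are independent with mean $1$.
Their second moments are at most $9L$, by Jensen's inequality and Lemma \ref{L1}.
So $\tr Q/(k-1)\le1+1/\eta$ outside an event of probability at most $9L\eta^2/(k-1)$.

On that event we bound the total variation by $1$, and off it we use (\ref{tv})--(\ref{root}).
Since $k/4+(k+3)/2\le3k/2$, summation over $j$ yields
\[
d_{TV}(H_0+\eta\Xi,H_k+\eta\Xi)\le18L\eta^2+C_1^k\eta^{-3k/2}\varepsilon^{1/96}
\]
for some $C_1=C_1(L)$.
Choose $\eta=C_1^{1/2}\varepsilon^{1/(192k)}$.
If this exceeds $1$, there is nothing to prove because $W_k\le1$.
Otherwise the last term equals $\eta^{k/2}\le\eta$.

Finally put $\kappa=\mu/\tr\Sigma_0$.
Then $\kappa G_k(\gamma)$ is the Gram matrix for $N(0,\kappa\Sigma_0)$, and
\[
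H_k-\kappa G_k(\gamma)=(1-\kappa)\big(G_k(\gamma)-(\tr\Sigma_0)I_k\big).
\]
The expected squared Frobenius norm of this matrix is $(1-\kappa)^2k(k+1)$.
Adding $\eta\Xi$ has transportation cost at most $\eta$, and the transportation distance is at most $d_{TV}$.
The triangle inequality gives
\[
W_k\big(P,N(0,\kappa\Sigma_0)\big)\le3\eta+18L\eta^2+\sqrt2\,|1-\kappa|\le C\varepsilon^{1/(192k)}.\qed
\]

\subsection{Proof of Theorem \ref{T2}}\label{pT2}
\emph{Level.}
Under $H_0$ the $\Gamma_\nu$ are independent, and their laws are invariant under orthogonal conjugation.
Given their orbits, $T_n$ and $T_n^*$ therefore have the same law.
The critical point depends only on the orbits, so the level is at most $\alpha$.

\emph{The critical point.}
Given any data, the matrices $O_\nu\Gamma_\nu O_\nu^T$ are independent, and the law of $a^TO_\nu\Gamma_\nu O_\nu^Tb$ does not depend on $(a,b)\in\Pi$.
The sets $\{\Gamma:a^T\Gamma b\le x\}$ are half-spaces in a space of dimension $36$.
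For $N$ independent observations and a class of sets of VC dimension $V$, the expected supremum of the centered empirical frequencies is at most an absolute constant times $\sqrt{V/N}$.
See \cite[Section 8.3]{Vershynin}; the proof by symmetrization does not require identical distributions.
Thus $\E[T_n^*\mid\text{data}]\le CN^{-1/2}$.
By Markov's inequality, the critical point never exceeds $t_n=Cn^{-1/2}$.

\emph{Reduction.}
Suppose that the power at $P\in\mathcal A_L$ is less than $1-\beta$, so that $\Pb(T_n\le t_n)>\beta$.
We shall show that
\begin{equation}\label{goal}
\omega(P)\le Cn^{-1/6}.
\end{equation}
Together with Theorem \ref{T1}(ii), this proves both assertions on the power.
Since $\omega\le2$, we may assume that $n$ is large.

Given at most ten nonnegative random variables, Markov's inequality provides an outcome at which $T_n\le t_n$ and each variable is at most $10/\beta$ times its mean.
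We call such an outcome \emph{typical} for these variables.

Let $\mu_0$ be a median of $\|X\|^2$, and put $\theta=\|\widetilde m\|^2-2w\mu_0$.
For $\pi=(a,b)$ put $\bar a=\sum a_i$ and $\bar b=\sum b_i$.
Label the observations of block $\nu$ as $X_1,\dots,X_8$, and let $B_\nu(\pi)=\ip{\sum a_iX_i}{\sum b_iX_i}$.
Since $\ip{X_i}{\widetilde m}=w\|X_i\|^2+\ip{X_i}{\widetilde m-wX_i}$, we have
\begin{equation}\label{dec}
a^T\Gamma_\nu b=B_\nu(\pi)+\bar a\bar b\,\theta-w\sum_{i=1}^8(\bar ba_i+\bar ab_i)(\|X_i\|^2-\mu_0)+\zeta_\nu(\pi),
\end{equation}
where $\zeta_\nu(\pi)=-\sum_i(\bar ba_i+\bar ab_i)\ip{X_i}{\widetilde m-wX_i}$.
The combination $\widetilde m-wX_i$ is independent of $X_i$ and has size at most $\sqrt{2/n}$.
Hence $\E\zeta_\nu(\pi)^2\le C/n$.

For $\pi_0$, the right side of (\ref{dec}) is just $B_\nu(\pi_0)$, whose second moment is $1$.
So at an outcome typical for $N^{-1}\sum_\nu B_\nu(\pi_0)^2$,
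\begin{equation}\label{tail}
N^{-1}\#\{\nu:|a^T\Gamma_\nu b|>x\}\le Cx^{-2}+2t_n\qquad\text{for all }(a,b)\in\Pi,\ x>0 .
\end{equation}

\emph{Control of the norms.}
Let $p_0=\Pb(|\|X\|^2-\mu_0|>\sqrt n)$.
As $\mu_0$ is a median, the event $|\|X_1\|^2-\|X_2\|^2|>\sqrt n$ has probability at least $p_0/2$.
For $\pi_1$, the right side of (\ref{dec}) is
\[
(\tfrac12-w)(\|X_1\|^2-\|X_2\|^2)+\zeta_\nu(\pi_1).
\]
Take an outcome typical for $N^{-1}\sum B_\nu(\pi_0)^2$, for $N^{-1}\sum\zeta_\nu(\pi_1)^2$, and for the absolute deviation of the frequency of the above event among the blocks.
At this outcome, the last display exceeds $\sqrt n/4$ in absolute value for a fraction at least $p_0/2-Cn^{-1/2}$ of the blocks.
Comparison with (\ref{tail}) gives the deterministic bound $p_0\le Cn^{-1/2}$.

\emph{Characteristic functions.}
Let $\widetilde\Phi_\pi$ be the characteristic function of $F_\pi$, and put
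\[
E_\pi(\tau)=|\widetilde\Phi_\pi(\tau)-e^{i\tau\bar a\bar b\theta}\Phi_\pi(\tau)|.
\]
The third term of (\ref{dec}) is at most $Cn^{-1/2}$ in absolute value, outside an event of probability at most $8p_0$.
The $B_\nu(\pi)$ are i.i.d.\ with characteristic function $\Phi_\pi$, and $\theta$ is common to all blocks.
Therefore
\[
\E E_\pi(\tau)\le C(1+|\tau|)n^{-1/2}.
\]
Fix $(\pi_*,\tau_*)$ with $|\Phi_{\pi_*}(\tau_*)-\Phi_{\pi_0}(\tau_*)|\ge(1+|\tau_*|)\omega(P)/2$.
Take a new outcome that is typical for $N^{-1}\sum B_\nu(\pi_0)^2$, for $E_{\pi_*}(\tau_*)$ and $E_{\pi_0}(\tau_*)$, and for the averages of $E_{\pi_0}$ and $E_{\pi_2}$ over $[0,n^{-1/6}]$.

Truncate the values $a^T\Gamma_\nu b$ to $[-x,x]$ with $x=n^{1/6}$, and integrate by parts.
By (\ref{tail}) and $T_n\le t_n$, for all $\pi$ and $\tau$,
\begin{equation}\label{emp}
|\widetilde\Phi_\pi(\tau)-\widetilde\Phi_{\pi_0}(\tau)|\le2x|\tau|t_n+C(x^{-2}+t_n)\le C(1+|\tau|)n^{-1/3}.
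\end{equation}
Both $B_\nu(\pi_0)$ and $B_\nu(\pi_2)$ have mean $0$ and variance $1$, so their characteristic functions are within $\tau^2/2$ of $1$.
Thus (\ref{emp}) for $\pi_2$ gives, for $0\le\tau\le1$,
\[
|e^{i\tau\theta}-1|\le\tau^2+E_{\pi_0}(\tau)+E_{\pi_2}(\tau)+Cn^{-1/3}.
\]
Averaging over $\tau\in[0,n^{-1/6}]$ yields $\min\{1,n^{-1/6}|\theta|\}\le Cn^{-1/3}$.
Since $n$ is large, $|\theta|\le Cn^{-1/6}$.
Now (\ref{emp}) at $(\pi_*,\tau_*)$ and $|\bar a\bar b|\le8$ give $\omega(P)/2\le Cn^{-1/3}+8|\theta|$, which is (\ref{goal}). \qed

\subsection{Proof of Theorem \ref{T3}}
\emph{A random alternative.}
Put $d=\lceil n^{1/4}\rceil$ and $M=n^3$, and regard $\R^d$ as a subspace of $\Hs$.
Draw $z_1,\dots,z_M$ independently from $N(0,I_d)$, and let $P$ be uniform on $\{\pm z_1,\dots,\pm z_M\}$.
Conditionally on no index being drawn twice, a sample from this random $P$ is an i.i.d.\ sample from $N(0,I_d)$.
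Hence the expected power of any level $\alpha$ test is at most $\alpha+n^2/M$.
It suffices to show that $P$ has the stated properties with probability $1-o(1)$.

The mean of $P$ is zero.
Its second and fourth moment tensors differ from those of $N(0,I_d)$ by $O_p(d^2/\sqrt M)=o_p(1)$ in Euclidean norm.
Since $\E\ip{X_1}{X_2}^4$ is the squared norm of the fourth moment tensor, the two ratios in (\ref{class}) tend to $3$ and $1$.
So, with probability $1-o(1)$, we have $P\in\mathcal A_{10}$ and $s\le2\sqrt d$.

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and let $\Xi_h$ be an $h\times h$ matrix of i.i.d.\ $N(0,1)$ entries.
We use two facts from \cite[Theorem II.13]{DS} and its proof.
First, $\E\sigma_1(\Xi_h)\le2\sqrt h$.
Second, for $j\le h$, the least singular value of a fixed $h\times j$ submatrix is below $\sqrt h-\sqrt j-t$ with probability at most $e^{-t^2/2}$.
Using the second fact for large $h$, and almost sure invertibility for the remaining $h$, we find $c_0\in(0,1)$ such that
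\[
\Pb\big(\sigma_{\lceil h/2\rceil}(\Xi_h)\ge2c_0\sqrt h\big)\ge0.9\qquad\text{for all }h\ge1 .
\]

For $h\le\lceil\log n\rceil$, let $A=(\ip{X_i}{X_{h+j}}/\sqrt d)_{i,j\le h}$.
Under $N(0,I_d)$, this matrix has the law of $Q^{1/2}\Xi_h$, where $Q$ is independent of $\Xi_h$ and $\E\|Q-I_h\|_F^2=h(h+1)/d=o(1)$.
The $P^{\otimes2h}$-probability of an event has mean within $4h^2/M$ of its probability under $N(0,I_d)$.
It changes by at most $2h/M$ when one $z_i$ changes, so its variance is at most $4h^2/M$.
Therefore, with probability $1-o(1)$,
\begin{equation}\label{sv}
P^{\otimes2h}\big(\sigma_{\lceil h/2\rceil}(A)\ge c_0\sqrt h\big)\ge0.8\qquad\text{for all }h\le\lceil\log n\rceil .
\end{equation}
Fix a $P$ with all these properties.

\emph{Its distance from every Gaussian.}
Take any Gaussian $\gamma'$, any $k\ge2$ and any coupling $(G,G')$ of $G_k(P)$ and $G_k(\gamma')$.
Let $h=\min\{\lfloor k/2\rfloor,\lceil\log n\rceil\}$.
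Choose two disjoint lists of $h$ indices uniformly at random.
Let $A,A'$ be the corresponding off-diagonal blocks of $G/\sqrt d$ and $G'/\sqrt d$.
Given $(G,G')$, the mean of $\|A-A'\|_F^2/h^2$ is at most $2\|G-G'\|_F^2/(k^2d)$.
By Jensen's inequality and $s\le2\sqrt d$,
\begin{equation}\label{block}
\E\min\{1,\|A-A'\|_F/h\}\le3\,\E\min\{1,\|G-G'\|_F/(ks)\}.
\end{equation}

Put $j=\lceil h/4\rceil$, $c_1=c_0/40$ and $r=c_2n^{-24/h}$, where $c_2\le c_1/4$ is a small absolute constant.
Suppose that $\|A-A'\|_F\le rh$ and that the event in (\ref{sv}) occurs.
Then $\sigma_j(A')\ge c_0\sqrt h/2$.
Otherwise at least $h/4$ singular values would differ by more than $c_0\sqrt h/2$, contrary to Mirsky's inequality $\sum_l(\sigma_l(A)-\sigma_l(A'))^2\le\|A-A'\|_F^2$.

Given the Gaussian vectors indexing its rows, the columns of $A'$ are i.i.d.\ centered Gaussian.
So $A'$ has the law of $Q'^{1/2}\Xi_h$, with $Q'$ independent of $\Xi_h$.
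We distinguish two cases.

If $\sigma_j(Q')<c_1^2$, then $\sigma_j(A')\ge c_0\sqrt h/2$ requires $\sigma_1(\Xi_h)\ge20\sqrt h$.
This has probability at most $0.1$.

If $\sigma_j(Q')\ge c_1^2$, project the columns of $A'$ on the top $j$ eigenvectors of $Q'$.
The resulting vector in $\R^{jh}$ has conditional density at most $(2\pi c_1^2)^{-jh/2}$.
A ball of radius $rh$ in this space has volume at most $(8\pi er^2)^{jh/2}$.
The matrix $A$ takes at most $(2M)^{2h}$ values.
So the conditional probability that $A'$ is within $rh$ of one of them is at most
\[
(2n^3)^{2h}(4r/c_1)^{h^2/4}=4^h(4c_2/c_1)^{h^2/4}\le0.1,
\]
provided that $c_2$ is small enough.

Altogether $\Pb(\|A-A'\|_F\le rh)\le0.2+0.1+0.1$, and (\ref{block}) gives $\rho_k(P)\ge r/5$.
Either $h\ge k/3$ or $h\ge\log n$, so $r\ge c_2e^{-24}n^{-72/k}$. \qed

\subsection{Proof of Lemma \ref{L1}}
The vectors $u,u'$ have covariances $r^2\Sigma_0$ and $r'^2\Sigma_0$, which gives the first identity.
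For fixed $h$, additivity of cumulants gives
\[
\E\ip uh^4=3r^4q(h)^2+\sum_{j:\,\xi_j\sim P}a_j^4\big(\E\ip Xh^4-3q(h)^2\big)\le3r^4\,\E\ip Xh^4 .
\]
Apply this first to $u$ and then to $u'$, and use (\ref{class}).
This proves the second bound.
Since $\ip Xh$ and $\ip Zh$ have the same first two moments,
\[
|\varphi_0(h)-e^{-q(h)/2}|\le\big(\E|\ip Xh|^3+\E|\ip Zh|^3\big)/6 .
\]
Substituting $h=u$ and using the second bound proves the third. \qed

\subsection{Proof of Lemma \ref{L2}}
Put $V_1=X_1$, $V_2=(X_1+X_2)/\sqrt2$, $V_1'=X_3$, $V_2'=(X_3+X_4)/\sqrt2$ and $U_{jl}=V_j-V_l'$.
Since $\|V_j\|^2-\|V_l'\|^2=\ip{V_j+V_l'}{U_{jl}}$, expanding the square gives
\begin{equation}\label{square}
|\delta_t(h)|^2=\sum_{j,l=1}^2(-1)^{j+l}\,\E\exp\big(i\ip{t(V_j+V_l')+h}{U_{jl}}\big).
\end{equation}
Realize the short combination $u$ with $X_5,\dots,X_8$, and substitute $h=u$.
The two arguments of the inner product then have orthogonal coefficient vectors in $\R^8$, of lengths $(2t^2+r^2)^{1/2}$ and $\sqrt2$.
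After averaging over $u$, each of the four terms is therefore of the form $\Phi_\pi(\tau)$, with the same $\tau=(4t^2+2r^2)^{1/2}$.
Each is within $(1+\tau)\varepsilon$ of $\Phi_{\pi_0}(\tau)$, and the signs sum to zero.
This proves the first bound.

Next, $\varphi_0^{(m)}(h)=\varphi_0(h/\sqrt m)^m$, so
\[
|\varphi_0^{(m)}(h)-\varphi_0^{(2m)}(h)|\le m|\delta_0(h/\sqrt m)|.
\]
Let $M$ be a power of two with $\varepsilon^{-1/3}\le M<2\varepsilon^{-1/3}$.
Summing over the powers of two $m<M$ and using the first bound, we obtain
\[
\E|\varphi_0(u)-\varphi_0^{(M)}(u)|\le CM(1+r)^{1/2}\varepsilon^{1/2}.
\]
Lemma \ref{L1}, applied to $u/\sqrt M$, gives $\E|\varphi_0^{(M)}(u)-e^{-q(u)/2}|\le Cr^3M^{-1/2}$.
The sum of these two errors is at most $C(1+r)^3\varepsilon^{1/6}$. \qed

\subsection{Proof of Lemma \ref{L3}}
Take $u=\sum_{m\le\ell}a_m\xi_m$ independent of $X_1,\dots,X_4$.
Substitute it in (\ref{square}), and this time integrate over $u$ first.
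We obtain
\begin{equation}\label{swap}
\E|\delta_t(u)|^2=\sum_{j,l=1}^2(-1)^{j+l}\,\E\Big[e^{it(\|V_j\|^2-\|V_l'\|^2)}\prod_{m=1}^\ell\chi_m(a_mU_{jl})\Big],
\end{equation}
where $\chi_m$ is $\varphi_0$ or $e^{-q/2}$ according to the law of $\xi_m$.

However long $u$ is, each argument $a_mU_{jl}$ is a short combination, of size at most $\sqrt2r$.
All factors have modulus at most $1$.
By Lemma \ref{L2}, the product is within $C\ell(1+r)^3\varepsilon^{1/6}$ in $L^1$ of
\[
\prod_me^{-a_m^2q(U_{jl})/2}=e^{-r^2q(U_{jl})/2}.
\]
By Lemma \ref{L2} again, this is within $C(1+r)^3\varepsilon^{1/6}$ in $L^1$ of $\varphi_0(rU_{jl})$.
With $\varphi_0(rU_{jl})$ in place of the product, the right side of (\ref{swap}) equals $\E|\delta_t(rX_5)|^2$.
This is at most $8(1+|t|+r)\varepsilon$ by Lemma \ref{L2}. \qed

\subsection{Proof of Lemma \ref{L4}}
Let $M$ be a power of two with $\varepsilon^{-1/24}\le M<2\varepsilon^{-1/24}$.
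All vectors introduced below are independent of $u$.

\emph{From $X$ to $S_M$.}
We pass from $X_1$ to $S_M$ in $M-1$ steps.
Each step replaces one term $bX$ by $b(X+X')/\sqrt2$, where $X'$ is a new independent copy of $X$.
Before such a step the current vector is $V=bX+V_0$, with $|b|\le1$ and $V_0$ a sum of fewer than $M$ terms, of size at most $1$.
We have
\[
t\|V\|^2+\ip uV=tb^2\|X\|^2+\ip{bu+2tbV_0}X+t\|V_0\|^2+\ip u{V_0}.
\]
So the step changes $\E[\exp(it\|V\|^2+i\ip uV)\mid u]$ by at most $\E|\delta_{tb^2}(bu+2tbV_0)|$ in $L^1$.
The argument of $\delta_{tb^2}$ is a combination with at most $\ell+M$ terms and size at most $r+2|t|$.
Lemma \ref{L3} gives
\begin{equation}\label{split}
\E|\varphi_t(u)-\varphi_t^{(M)}(u)|\le CM^{3/2}\ell^{1/2}(1+|t|+r)^{3/2}\varepsilon^{1/12}.
\end{equation}

\emph{The diagonal part of $\|S_M\|^2$.}
Write $\|S_M\|^2=D+U$, where
\[
D=\frac1M\sum_j\|X_j\|^2,\qquad U=\frac1M\sum_{j\ne l}\ip{X_j}{X_l}.
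\]
Let $f(\tau)=\E e^{i\tau\|X\|^2}$. Then
\[
|f(\tau)|^2=\Phi_{\pi_1}(2\tau)\ge\operatorname{Re}\Phi_{\pi_0}(2\tau)-(1+2|\tau|)\varepsilon\ge1-2\tau^2-(1+2|\tau|)\varepsilon .
\]
If $D'$ is an independent copy of $D$ and $0\le\tau\le1$, it follows that
\[
\E[1-\cos\tau(D-D')]=1-|f(\tau/M)|^{2M}\le2/M+3M\varepsilon\le C/M .
\]
Integrate over $\tau\in[0,1]$, and use $1-(\sin x)/x\ge\min\{1,x^2\}/7$.
By Fubini's theorem, some value $\mu\ge0$ of $D'$ satisfies
\begin{equation}\label{mu}
\E\min\{1,(D-\mu)^2\}\le C/M .
\end{equation}
This $\mu$ does not depend on $t$ or $u$.
Replacing $D$ by $\mu$ changes $\varphi_t^{(M)}(u)$ by at most $C(1+|t|)M^{-1/2}$.

If $\varepsilon_0$ is small, then (\ref{mu}) gives $|D-\mu|\le CM^{-1/2}$ with probability at least $3/4$.
By (\ref{class}) and Chebyshev's inequality, $|D-\tr\Sigma_0|\le2\sqrt{L/M}\,\tr\Sigma_0$ with probability at least $3/4$.
These events intersect, and $\tr\Sigma_0\ge1$.
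Hence $|\mu-\tr\Sigma_0|\le CM^{-1/2}\tr\Sigma_0$.

\emph{The remaining part.}
In $tU+\ip u{S_M}$, replace $X_1,\dots,X_M$ one at a time by i.i.d.\ $Z_1,\dots,Z_M$ with law $\gamma$.
This expression is affine in the $j$th vector.
The coefficient is
\[
M^{-1/2}\Big(u+2tM^{-1/2}\sum_{l\ne j}\xi_l\Big),\qquad\xi_l\in\{X_l,Z_l\},
\]
which is a combination of size at most $M^{-1/2}(r+2|t|)$.
By Lemma \ref{L1}, the $M$ replacements change the conditional expectation of the exponential, given $u$, by at most $C(r+|t|)^3M^{-1/2}$ in $L^1$.

After the replacements, $S_M$ has become $Z=M^{-1/2}\sum Z_j\sim\gamma$, and $U$ has become $\|Z\|^2-M^{-1}\sum\|Z_j\|^2$.
The last average has mean $\tr\Sigma_0$ and variance $2/M$.
Replacing it by its mean costs at most $|t|\sqrt{2/M}$ and produces $\varphi_t^\circ(u)$.
Thus
\[
\E|\varphi_t^{(M)}(u)-\varphi_t^\circ(u)|\le C(1+|t|+r)^3M^{-1/2}.
\]
Combine this with (\ref{split}), and note that $M^{-1/2}+M^{3/2}\varepsilon^{1/12}\le C\varepsilon^{1/48}$. \qed

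\subsection{Proof of Proposition \ref{P1}}
An invariant test is a function of
\[
G_k(P^D)=G_k(P)+\eta sD^{-1/2}\mathcal W_D,
\]
where $\mathcal W_D$ is an independent $k\times k$ standard Wishart matrix with $D$ degrees of freedom.
The same representation holds with $P$ replaced by a Gaussian $\gamma$ and the noise unchanged, and then the rejection probability is at most $\alpha$.

For fixed $k$, the matrix $D^{-1/2}(\mathcal W_D-DI_k)$ converges in total variation to the symmetric Gaussian matrix $\Xi$ with density proportional to $\exp(-\|\cdot\|_F^2/4)$; see \cite{BDER}.
For fixed symmetric matrices $G,G'$,
\[
d_{TV}(G+\eta s\Xi,G'+\eta s\Xi)\le\min\Big\{1,\frac{\|G-G'\|_F}{\eta s}\Big\}\le\frac k\eta\min\Big\{1,\frac{\|G-G'\|_F}{ks}\Big\}.
\]
Average over a coupling, and take the infimum over couplings and over $\gamma$. \qed

\subsection{Proof of Proposition \ref{P2}}
Under $P_d$ we have $s^2=d$, $\E\|X_1\|^4=d(d+2)$ and
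\[
\E\ip{X_1}{X_2}^4=\frac{6d(d+2)^2}{d+4}\le8d^2 .
\]
So $P_d\in\mathcal A_{10}$.
As $d\to\infty$, $\Phi_{\pi_1}(\tau)\to e^{-\tau^2/2}$ and $\Phi_{\pi_2}(\tau)\to(1+e^{-\tau^2})/2$.
Hence $\liminf\omega(P_d)>0$.
Each $\omega(P_d)$ is positive by Theorem \ref{T1}(i), so $\inf_d\omega(P_d)>0$ and Theorem \ref{T2} applies.

For the MMD test, let $K$ be the Gram matrix of the sample divided by $d$, let $J=I_n-\mathbf 1\mathbf 1^T/n$, and put $K_c=JKJ$.
With $\sigma=1/d$ we have $n\widehat\Delta^2=\Psi_n(K)$, where
\begin{align*}
\Psi_n(K)={}&\frac1n\sum_{i,j}e^{-K_{ii}-K_{jj}+2K_{ij}}+n|I_n+4K_c/n|^{-1/2}\\
&-2|I_n+2K_c/n|^{-1/2}\sum_i\exp\big(-[K_c(I_n+2K_c/n)^{-1}]_{ii}\big).
\end{align*}
This function is smooth near $I_n$, is invariant under permutations, and depends only on $JKJ$.
Its gradient at $I_n$ is therefore $c_nJ$ for a number $c_n$.
Moreover,
\begin{align*}
\Psi_n(xI_n)={}&1+(n-1)e^{-2x}+n\Big(1+\frac{4x}n\Big)^{-(n-1)/2}\\
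&-2n\Big(1+\frac{2x}n\Big)^{-(n-1)/2}e^{-x(n-1)/(n+2x)} .
\end{align*}
As $n\to\infty$, this converges to $1-e^{-2x}(1+2x+2x^2)$, locally uniformly in complex $x$.
Differentiating at $x=1$ gives $(n-1)c_n\to4e^{-2}$, so $c_n>0$ for large $n$.

Fix such an $n$, and put $\Theta=\sqrt d\,(K-I_n)$.
Under both $P_d$ and $N(0,I_d)$, the diagonal entries of $\Theta$ are independent and tend in law to $N(0,2)$.
The entries above the diagonal are uncorrelated, with mean $0$ and variance $1$.
Hence, as $d\to\infty$,
\[
\frac{\sqrt d\,\{\Psi_n(K)-\Psi_n(I_n)\}}{c_n\sqrt{2n}}
=\Big(1-\frac1n\Big)\frac{\tr\Theta}{\sqrt{2n}}-\frac{\sqrt2}{n^{3/2}}\sum_{i<j}\Theta_{ij}+o_p(1).
\]
Here $\tr\Theta/\sqrt{2n}$ tends in law to $N(0,1)$, and the second term has variance at most $1/n$.
Letting $d\to\infty$ and then $n\to\infty$, the left side tends to $N(0,1)$ under both distributions, with the same centering and scaling.
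The assertion on the power follows. \qed

\begin{thebibliography}{99}
\bibitem{Aldous} D. J. Aldous (1981). Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} 11.
\bibitem{BS} Z. Bai and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6.
\bibitem{BH} L. Baringhaus and N. Henze (1988). A consistent test for multivariate normality based on the empirical characteristic function. \emph{Metrika} 35.
\bibitem{BL} X. Bing and D. Latremouille (2025). High-dimensional invariant tests of multivariate normality based on radial concentration. arXiv:2504.09237.
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49.
\bibitem{BG} S. Bubeck and S. Ganguly (2015). Entropic CLT and phase transition in high-dimensional Wishart matrices. arXiv:1509.03258.
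\bibitem{CX} H. Chen and Y. Xia (2023). A normality test for high-dimensional data based on the nearest neighbor approach. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem{CQ} S. X. Chen and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38.
\bibitem{CGW} F. R. K. Chung, R. L. Graham and R. M. Wilson (1989). Quasi-random graphs. \emph{Combinatorica} 9.
\bibitem{DS} K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland.
\bibitem{DLW} S. Deng, W. Li and X. Wu (2017). Wasserstein identity testing. arXiv:1710.10457.
\bibitem{Ebner} B. Ebner, D. Edelmann, N. Henze, F. Ouimet and D. Richards (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464.
\bibitem{EP} T. W. Epps and L. B. Pulley (1983). A test for normality based on the empirical characteristic function. \emph{Biometrika} 70.
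\bibitem{Gromov} M. Gromov (1999). \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser.
\bibitem{HJ} N. Henze and M. D. Jim\'enez-Gamero (2019). A test for Gaussianity in Hilbert spaces via the empirical characteristic functional. arXiv:1910.10924.
\bibitem{Kallenberg} O. Kallenberg (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.
\bibitem{KC} J. Kellner and A. Celisse (2019). A one-sample test for normality with kernel methods. \emph{Bernoulli} 25.
\bibitem{KP} A. B. Kock and D. Preinerstorfer (2019). Power in high-dimensional testing problems. \emph{Econometrica} 87.
\bibitem{Langsrud} \O. Langsrud (2005). Rotation tests. \emph{Stat. Comput.} 15.
\bibitem{MN} N. Makigusa and K. Naito (2019). Asymptotics and practical aspects of testing normality with kernel methods. arXiv:1902.03241.
\bibitem{Mardia} K. V. Mardia (1970). Measures of multivariate skewness and kurtosis with applications. \emph{Biometrika} 57.
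\bibitem{MuN} P. Muliere and Ya. Nikitin (2002). Scale-invariant test of normality based on Polya's characterization. \emph{Metron} 60.
\bibitem{OV} G. Olshanski and A. Vershik (1996). Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. \emph{Amer. Math. Soc. Transl. Ser. 2} 175.
\bibitem{Polya} G. P\'olya (1923). Herleitung des Gau\ss schen Fehlergesetzes aus einer Funktionalgleichung. \emph{Math. Z.} 18.
\bibitem{Romano} J. P. Romano (1989). Bootstrap and randomization tests of some nonparametric hypotheses. \emph{Ann. Statist.} 17.
\bibitem{Rotar} V. I. Rotar' (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9.
\bibitem{SW} S. S. Shapiro and M. B. Wilk (1965). An analysis of variance test for normality (complete samples). \emph{Biometrika} 52.
\bibitem{Theil} H. Theil (1965). The analysis of disturbances in regression analysis. \emph{J. Amer. Statist. Assoc.} 60.
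\bibitem{Vershynin} R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}
\end{document}
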